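\documentclass[paper=a4,fontsize=11pt]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=2cm,right=2cm,top=2.9cm,bottom=2.9cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hk}{\mathcal{H}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\osc}{osc}

\begin{document}
\title{Escaping the native space of regular Sobolev kernels in the supremum norm by interpolation at graded nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}
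\maketitle

\begin{abstract}
\noindent Kernel interpolants can converge uniformly for all continuous targets only if the Lebesgue constants stay bounded. Ehring, Vogel and Haasdonk proved such a bound on intervals, for quasi-uniform nodes and a class of Sobolev kernels of integer order. By grading the nodes, we obtain it on every bounded Lipschitz domain $\Omega\subset\R^N$, in every dimension. The kernel may have any real order $\tau>N/2$, provided that the reciprocal of its spectral density satisfies the standard symbol estimates; all Mat\'ern kernels qualify. We construct an integrable density $w\ge1$, depending only on the domain and the kernel, such that node sets equidistributed with respect to $w$ have uniformly bounded Lebesgue constants. Interpolation at $n$ such nodes converges uniformly for every $f\in C(\overline\Omega)$, and at the optimal rate $n^{-s/N}$ for H\"older smoothness $0<s\le\tau$. The same conclusions hold for any $n$ quasi-uniform nodes once $O(n^{1-c})$ suitable points of $\overline\Omega$ are added, where $c>0$. On the unit cube one can take $w(x)=\prod_i(x_i(1-x_i))^{-N/(2\tau)}$, and on intervals the Lebesgue constants are bounded without grading. Nested nodes with bounded Lebesgue constants exist even on every compact set with the local Markov property.
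\end{abstract}

\noindent\textbf{\textit{Key words ---}} kernel interpolation, Lebesgue constant, convergence beyond the native space, graded nodes, Mat\'ern kernels

\medskip
\noindent\textbf{\textit{MSC ---}} 41A05, 41A25, 41A63, 46E22

\section{Introduction}\label{sec1}

The error of kernel interpolation is well understood when the target belongs to the native space of the kernel. For a Sobolev kernel of order $\tau>N/2$, this means $\tau$ square integrable derivatives. A user of the method often knows only that the target is continuous, and still wants a small error at every point. Whether this can be guaranteed depends on the Lebesgue constant $\Lambda_X$, the norm of the interpolation operator at the nodes $X$ on the continuous functions. For algebraic polynomials on an interval, Faber's theorem says that no choice of nodes keeps the Lebesgue constants bounded. We ask on which domains such a choice exists for Sobolev kernels, and how the nodes should be distributed.

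\medskip
\noindent Earlier work gives the following information. Here $n$ is the number of nodes and $h$ is their fill distance.
\begin{itemize}
\item[\textbf{(i)}] \cite{NWW05,NWW06}. For quasi-uniform nodes in a bounded Lipschitz domain and targets of Sobolev smoothness $s\le\tau$ with $\lfloor s\rfloor>N/2$, the uniform error is $O(h^{s-N/2})$. Merely continuous targets are outside this range.
\item[\textbf{(ii)}] \cite{HNW10,Bej20}. For quasi-uniform nodes on compact manifolds without boundary, and for infinite grids, Sobolev kernels of Mat\'ern type and integer order have bounded Lebesgue constants. Related stability results use additional centers outside the domain \cite{HNRW18}. Hangelbroek \cite{Han12} allows nodes of varying density for surface splines, with targets supported away from the boundary.
\item[\textbf{(iii)}] \cite{DS10,EVH25}. On bounded domains, De Marchi and Schaback prove $\Lambda_X=O(\sqrt n)$ for quasi-uniform nodes. Ehring, Vogel and Haasdonk obtain $L^2$-convergence for all continuous targets on Lipschitz domains. On an \emph{interval} they prove $\Lambda_X=O(1)$, and hence uniform convergence, for kernels of \emph{integer} order with a local norm decomposition \cite[Theorems~5.5 and~5.6]{EVH25}. They leave higher dimensions open and point to hypercubes as a case where their argument meets an obstruction.
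\end{itemize}

\noindent The paper \cite{EVH25} is the closest to ours. The difficulty for $N\ge2$ is that distant boundary nodes interact through the exterior of the domain, where the interpolant solves an elliptic equation of order $2\tau$. For equations of higher order, the Agmon--Miranda maximum principle can fail on Lipschitz domains when $N\ge4$; see \cite{BM16}. This suggests adapting the nodes to the boundary.

\medskip
\noindent\textbf{Main contributions.} We work with \emph{regular} Sobolev kernels (Definition~\ref{def:regular}). This class contains the Mat\'ern kernels of all real orders $\tau>N/2$ and all kernels covered by \cite[Theorem~5.6]{EVH25}. For every such kernel, Theorem~\ref{thm:main} gives the following.

Every bounded Lipschitz domain $\Omega\subset\R^N$ carries an integrable density $w\ge1$ such that all node sets equidistributed with respect to $w$, with a fixed ratio, have uniformly bounded Lebesgue constants. Nested sequences of such sets exist. The interpolants converge uniformly for every $f\in C(\overline\Omega)$. For H\"older smoothness $0<s\le\tau$ the error is $O(n^{-s/N})$, which is optimal and requires no lower bound on $s$. On the cube $[0,1]^N$ the density can be taken to be
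\begin{equation}\label{eq:jacobi}
w(x)=\prod_{i=1}^N\bigl(x_i(1-x_i)\bigr)^{-N/(2\tau)}.
\end{equation}
If $n$ quasi-uniform nodes in $\overline\Omega$ are prescribed, the same conclusions can be reached by adding $O(n^{1-c})$ points of $\overline\Omega$ near the boundary, with $c>0$. No samples outside $\overline\Omega$ are needed. On an interval the Lebesgue constants are bounded without additional points, so the theorem of \cite{EVH25} is contained in ours. Finally, nested nodes with bounded Lebesgue constants exist on every Markov set (Definition~\ref{def:sets}), including fractals such as the Sierpi\'nski gasket.

For $N\ge2$ we make no assertion about unmodified quasi-uniform nodes. On a general domain our density is defined through local extremal problems and is not given in closed form.

\medskip
\noindent The proof avoids determining the boundary behavior of solutions at individual points. We show that their worst-case decay rates are square summable over all locations, and we build the node density from these rates. Several ingredients come from elsewhere: tail terms for nonlocal equations \cite{DKP16}, local polynomial approximation in Sobolev spaces \cite{Dor85}, the classical Bergman kernel bound for orthonormal systems, Datko's passage from summability to exponential decay \cite{Dat70}, and the iteration over scales of Avellaneda and Lin \cite{AL87}. Comparing Lagrange functions with bumps is standard \cite{DS10,HNW10,EVH25}, and our final summation is a form of Schur's test.

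\medskip
\noindent Section~\ref{sec2} fixes the kernels and the sets. Section~\ref{sec3} studies local solutions. Section~\ref{sec4} derives a general criterion for bounded Lebesgue constants, and Section~\ref{sec5} applies it. Section~\ref{sec6} lists remaining questions.

\section{Background on kernel interpolation}\label{sec2}

Let $k$ be a strictly positive definite kernel on $\R^N$ with native space $\Hk$, inner product $(\cdot,\cdot)_k$ and norm $\|\cdot\|_k$; see \cite{Wen05}. Let $K\subset\R^N$ be compact and $X\subset K$ finite. The interpolant and the Lebesgue constant are
\[
\Pi_Xf=\sum_{y\in X}f(y)\,l_y,\qquad \Lambda_X=\max_{x\in K}\sum_{y\in X}|l_y(x)|=\|\Pi_X\|_{\mathcal L(C(K))},
\]
where the $l_y$ are the Lagrange functions in $\operatorname{span}\{k(y,\cdot):y\in X\}$. For a closed set $F$ put $\Hk_F=\{u\in\Hk:u|_F=0\}$. On $\Hk$, the operator $I-\Pi_X$ is the orthogonal projection onto $\Hk_X$.

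Balls $B(x,r)$ are open, and $B_r=B(0,r)$. A \emph{dyadic radius} is a number $2^{-j}$ with an integer $j\ge0$. A set is \emph{$r$-separated} if its points have mutual distances at least $r$. For $\lambda\ge1$, such a set is a union of $O(\lambda^N)$ sets that are $\lambda r$-separated. The constants in $\lesssim$ and $\asymp$, and the generic constants $c,C>0$, may depend on $k$, on $K$ and on the fixed parameters of a statement (gauge, majorant, mesh ratio, exponents). They do not depend on the nodes or on the points, radii and functions being estimated.

\subsection{Translation-invariant kernels with regular spectral density}

Write $\jb\xi=(1+|\xi|^2)^{1/2}$, and use the unitary Fourier transform.

\begin{definition}[Regular Sobolev kernel]\label{def:regular}
Let $k(x,y)=\Phi(x-y)$ with a real, even $\Phi\in C(\R^N)\cap L^1(\R^N)$. Then $k$ is a Sobolev kernel of order $\tau>N/2$ if $p:=(2\pi)^{-N/2}/\widehat\Phi$ satisfies $p(\xi)\asymp\jb\xi^{2\tau}$. It is \emph{regular} if, in addition, $p$ is smooth and
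\[
|\partial^\mu p(\xi)|\le C_\mu\jb\xi^{2\tau-|\mu|}\qquad\text{for all multi-indices }\mu .
\]
\end{definition}

\noindent For a Sobolev kernel, $(u,v)_k=\int p\,\widehat u\,\overline{\widehat v}$, and $\Hk=H^\tau(\R^N)$ with equivalent norms \cite[Chapter~10]{Wen05}. Mat\'ern kernels have $p(\xi)=c(a^2+|\xi|^2)^\tau$ with $a>0$ and are regular. So are the kernels with a local norm decomposition in the sense of \cite[Definition~2.3]{EVH25}. Indeed, additivity of the squared norm over open partitions makes test functions with disjoint supports orthogonal. The inverse Fourier transform of $p$ is then supported at the origin, so $p$ is a polynomial, necessarily of degree $2\tau$.

From now on $k$ is regular of order $\tau$, and $\nu:=\tau-N/2>0$. Away from the origin, the convolution kernel $\kappa$ of the Fourier multiplier $A$ with symbol $p$ is smooth and satisfies
\begin{equation}\label{eq:kappa}
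|\partial^\mu\kappa(z)|\le C_\mu|z|^{-N-2\tau-|\mu|};
\end{equation}
see \cite[Chapter~VI, \S4, Proposition~1]{Ste93}. If $u,v\in\Hk$ have disjoint supports, one of them compact, then $(u,v)_k=\iint\kappa(z-z')u(z')v(z)\,dz'dz$.

Since $A$ need not be local, we measure the size of a function at scale $r$ by
\[
T(u;x,r):=r^{2\tau}\int_{\R^N}\frac{|u(z)|}{(r+|z-x|)^{N+2\tau}}\,dz .
\]
Clearly $T(u;x,r)\lesssim\|u\|_\infty$, and $T(u;x,r)\asymp T(u;y,r)$ if $|x-y|\lesssim r$. Moreover,
\begin{equation}\label{eq:Tscale}
(r/R)^{2\tau}\,T(u;x,R)\le T(u;x,r)\le(R/r)^N\,T(u;x,R)\qquad(r\le R).
\end{equation}

A \emph{bump of radius $r\le1$ at $y$} is a function $\phi\in C_c^\infty(B(y,r))$ with $|\partial^\mu\phi|\le C_\mu r^{-|\mu|}$ for fixed constants $C_\mu$. We have $|A\phi|\lesssim\int p|\widehat\phi|\lesssim r^{-2\tau}$ everywhere, and $|A\phi(z)|\lesssim r^N|z-y|^{-N-2\tau}$ outside $B(y,2r)$ by \eqref{eq:kappa}. Hence
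\begin{equation}\label{eq:bump}
|(\phi,u)_k|\lesssim r^{-2\nu}\,T(u;y,r)\qquad(u\in\Hk).
\end{equation}
If $Z$ is a maximal $r/4$-separated subset of a bounded set $E$, the usual partition of unity provides bumps of radius $r$ at the points of $Z$ whose sum is $1$ on $E$.

\subsection{Bounds for functions with scattered zeros}

\begin{definition}\label{def:sets}
A nonempty compact set $K\subset\R^N$ is a \emph{Markov set} if for every $\ell$ there is $C_\ell$ with
\[
\sup_{B(x,r)}|P|\le C_\ell\sup_{K\cap B(x,r)}|P|\qquad(x\in K,\ 0<r\le1)
\]
for all polynomials $P$ of degree at most $\ell$. It is a \emph{corkscrew set} if, for some $c_0>0$, each of these sets $K\cap B(x,r)$ contains a ball of radius $c_0r$.
\end{definition}

\noindent The closure of a bounded Lipschitz domain, or of a bounded domain with an interior cone condition, is a corkscrew set. Corkscrew sets are Markov sets by equivalence of norms on polynomials. Compact Ahlfors regular sets of dimension greater than $N-1$ are Markov sets as well \cite[Chapter~II]{JW84}.

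Throughout, $K$ is a Markov set; in particular it is infinite. Dilations preserve both classes of sets and the class of kernels. We therefore assume $\operatorname{diam}K\le1$ until Theorem~\ref{thm:main}.

We call $F\subset K$ \emph{$\delta$-dense in $B(x,r)$} if $\dist(z,F)\le\delta r$ for all $z\in K\cap B(x,r)$. Put
\[
\osc(v;x,r):=\inf_{\deg P\le\lfloor\tau\rfloor}\ \sup_{B(x,r)}|v-P|,\qquad
O_i(v):=2^{i\nu}\sup_Z\Bigl(\sum_{z\in Z}\osc(v;z,2^{-i})^2\Bigr)^{1/2},
\]
where $Z$ ranges over the $2^{-i}$-separated subsets of $\R^N$. Part (a) of the next lemma is the usual norming set argument, and part (b) is an estimate of the type in \cite{Dor85}.

\begin{lemma}\label{lem:zeros}
\begin{enumerate}
\item[(a)] There is $\delta_0>0$ such that $\sup_{B(x,r)}|v|\lesssim\osc(v;x,r)$ whenever $x\in K$, $r\le1$, the closed set $F\subset K$ is $\delta_0$-dense in $B(x,r)$, and $v\in\Hk$ vanishes on $F\cap B(x,r)$.
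\item[(b)] We have $\sum_{i\ge0}O_i(v)^2\lesssim\|v\|_{H^\tau}^2$. In particular, $\osc(v;x,r)\lesssim r^\nu\|v\|_k$ for $r\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $\deg P\le\lfloor\tau\rfloor$ and $\delta_0\le1/2$, then
\[
\sup_{B(x,r)}|P|\lesssim\sup_{K\cap B(x,r/2)}|P|\le\sup_{F\cap B(x,r)}|P|+C\delta_0\sup_{B(x,r)}|P| .
\]
For small $\delta_0$ the last term can be absorbed. Since $|P|=|v-P|$ on $F\cap B(x,r)$, the claim follows.

(b) Write $v=\sum_{l\ge0}v_l$ by restricting $\widehat v$ to $|\xi|<1$ and to the annuli $2^{l-1}\le|\xi|<2^l$. If $u\in L^2$ has spectrum in $|\xi|\le2^l$, the Sobolev embedding on cubes of side $2^{-\max(i,l)}$ and Plancherel's theorem give
\[
\sum_{z\in Z}\sup_{B(z,2^{-i})}|u|^2\lesssim2^{N\max(i,l)}\|u\|_{L^2}^2 .
\]
For $l>i$, apply this to $v_l$. For $l\le i$, apply it to the derivatives of $v_l$ of order $\lfloor\tau\rfloor+1$ and use Taylor's formula. In both cases
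\[
O_i(v_l)\lesssim2^{-c|i-l|}\,2^{l\tau}\|v_l\|_{L^2},\qquad c=\min\{\nu,\lfloor\tau\rfloor+1-\tau\}>0 .
\]
Young's inequality for sequences finishes the proof.
\end{proof}

\section{Local solutions and their decay}\label{sec3}

\begin{definition}[Local solutions]
For a closed set $F$, let $\NN_F(x,R)$ be the space of all $u\in\Hk$ that vanish on $F\cap B(x,R)$ and satisfy $(u,v)_k=0$ for every $v\in\Hk_F$ with compact support in $B(x,R)$.
\end{definition}

\noindent This space depends on $F$ only through $F\cap B(x,R)$, and it grows when the ball shrinks. If $z\notin B(x,R)$, it contains the representer in $\Hk_F$ of evaluation at $z$. For compact $F$ it is therefore nontrivial.

For $R\le1$ we shall rescale $u$ to $u(x+R\,\cdot)$. This turns $R^{2\nu}(\cdot,\cdot)_k$ into the form $(\cdot,\cdot)_R$ with symbol $p_R(\xi)=R^{2\tau}p(\xi/R)$ and kernel $\kappa_R(z)=R^{N+2\tau}\kappa(Rz)$. Uniformly in $R$, the kernel $\kappa_R$ satisfies \eqref{eq:kappa}, and
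\[
|\xi|^{2\tau}\lesssim p_R(\xi)\lesssim\jb\xi^{2\tau},\qquad|\nabla p_R(\xi)|\lesssim\jb\xi^{2\tau-1}.
\]
If $\supp v\subset\overline{B_1}$, then $|\widehat v|\lesssim\|v\|_{L^2}$, so a small fixed ball of frequencies carries at most half of $\|v\|_{L^2}^2$. Thus $(v,v)_R\asymp\|v\|_{H^\tau}^2$ for such $v$. In the original variables, the Sobolev embedding now gives
\begin{equation}\label{eq:friedrichs}
\|v\|_\infty\lesssim R^\nu\|v\|_k\qquad\text{if }\supp v\subset\overline{B(x,R)} .
\end{equation}

\subsection{Energy estimates}

\begin{lemma}[Caccioppoli inequality]\label{lem:cacc}
Let $F$ be closed, $R\le1$, $u\in\NN_F(x,R)$, and let $\eta$ be a bump of radius $R/4$ at $x$. Then, uniformly in $F$,
\[
R^\nu\|\eta u\|_k+\sup_{B(x,R/4)}|u|\lesssim T(u;x,R).
\]
\end{lemma}

\begin{proof}
We rescale to the unit ball. Fix $\chi\in C_c^\infty(B_4)$ with $0\le\chi\le1$ and $\chi=1$ on $B_3$. For $t\in\{\frac14,\frac1{16},\frac1{64}\}$ put
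\[
u_t:=\chi(\cdot/t)\,u,\qquad a_t(z):=\int\kappa_R(z-z')(u-u_t)(z')\,dz'\quad(z\in B_{2t}).
\]
We prove that, for every bump $\eta$ of radius $t$ at $0$,
\begin{equation}\label{eq:cacc}
\|\eta u\|_{H^\tau}+\sup_{B_t}|u|\lesssim S_t(u):=\|u_t\|_{L^1}+\|a_t\|_{L^1(B_{2t})}.
\end{equation}
The lemma follows because $S_{1/4}(u)\lesssim T(u;0,1)$ by \eqref{eq:kappa}. The other two values of $t$ are needed in the next proof.

Let $t_j=t(2-2^{-j})$. Choose $\eta_j\in C_c^\infty(B_{t_{2j+1}})$ with $0\le\eta_j\le1$, $\eta_j=1$ on $B_{t_{2j}}$ and $|\partial^\mu\eta_j|\le C_\mu4^{j|\mu|}$. Put $U_j=\eta_ju$ and $E_j=\|U_j\|_{H^\tau}$. The function $\eta_jU_j$ vanishes on $F$, so $(u,\eta_jU_j)_R=0$. Since $U_j=\eta_jU_{j+1}$, this gives
\[
(U_j,U_j)_R=\bigl[(\eta_jU_{j+1},U_j)_R-(U_{j+1},\eta_jU_j)_R\bigr]-\bigl((1-\eta_{j+1})u_t,\eta_jU_j\bigr)_R-\int a_t\,\eta_jU_j .
\]
The supports of $1-\eta_{j+1}$ and $\eta_j$ have distance $\gtrsim4^{-j}$. By \eqref{eq:kappa} and $\|U_j\|_\infty\lesssim E_j$, the last two terms are bounded by $C^{j+1}S_t(u)E_j$. The bracket equals
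\[
(2\pi)^{-N/2}\iint\widehat{\eta_j}(\xi-\zeta)\bigl(p_R(\xi)-p_R(\zeta)\bigr)\widehat{U_{j+1}}(\zeta)\,\overline{\widehat{U_j}(\xi)}\,d\zeta\,d\xi .
\]
The bound on $\nabla p_R$ and Peetre's inequality yield $|p_R(\xi)-p_R(\zeta)|\lesssim\jb{\xi-\zeta}^{\tau+1}\jb\xi^\tau\jb\zeta^{\tau-1}$. By Young's inequality, the bracket is bounded by $C^{j+1}\|U_{j+1}\|_{H^{\tau-1}}E_j$. Splitting the frequencies at $\jb\xi=\lambda\ge1$ gives
\[
\|U\|_{H^{\tau-1}}\le\lambda^{-1}\|U\|_{H^\tau}+C\lambda^{\tau+N/2}\|U\|_{L^1}.
\]
Consequently there is $C_1\ge1$ such that, for all $j\ge0$ and $\lambda\ge1$,
\[
E_j\le C_1^{j+1}\bigl(\lambda^{-1}E_{j+1}+\lambda^{\tau+N/2}S_t(u)\bigr),\qquad E_j\le C_1^{j+1}\|u\|_{H^\tau}.
\]
With $C_2=C_1^{1+\tau+N/2}$ and $\lambda=2C_2C_1^{j+1}$ we obtain $E_j\le(2C_2)^{-1}E_{j+1}+CC_2^{\,j}S_t(u)$. As $(2C_2)^{-j}E_j\to0$, iteration gives $E_0\lesssim S_t(u)$. This implies \eqref{eq:cacc}, since $u=U_0$ on $B_t$.
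\end{proof}

\noindent In the next estimate the supremum stands inside the sum, so every location and every scale may use its own worst solution.

\begin{lemma}\label{lem:square}
Let $x\in K$, $R\le1$ and $\delta\ge0$, and let the closed set $F\subset K$ be $\delta$-dense in $B(x,R)$. For each $j\ge8$ with $\delta\le\delta_02^{-j}$, let $Z_j\subset K\cap B(x,2^{-8}R)$ be $2^{-j}R$-separated. Then, uniformly in $F$ and $\delta$,
\[
\sum_j\sum_{z\in Z_j}2^{2j\nu}\sup\bigl\{T(u;z,2^{-j}R)^2:\ u\in\NN_F(x,R),\ T(u;x,R)\le1\bigr\}\lesssim1 .
\]
\end{lemma}

\begin{proof}
We rescale and keep the notation of the previous proof. Fix $\eta\in C_c^\infty(B_{1/64})$ with $\eta=1$ on $B_{1/128}$.

\medskip\noindent\textbf{Step 1: A Hilbert--Schmidt bound.}
On the space of local solutions consider the Hilbertian seminorm
\[
|u|_*^2:=\|u_{1/16}\|_{L^2}^2+\|a_{1/16}\|_{H^N(B_{1/8})}^2 .
\]
Lemma~\ref{lem:cacc} and \eqref{eq:kappa} give $|u|_*\lesssim T(u;0,1)$. By \eqref{eq:cacc} with $t=\frac1{16}$, we have $|u_{1/64}(z)|\lesssim|u|_*$ for all $z$. For $z\in B_{1/32}$,
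\[
a_{1/64}(z)=a_{1/16}(z)+\int\kappa_R(z-z')(u_{1/16}-u_{1/64})(z')\,dz',
\]
where the integrand vanishes on $B_{3/64}$. With the Sobolev embedding, $|a_{1/64}(z)|\lesssim|u|_*$ follows. Now let $\psi_1,\dots,\psi_m$ be local solutions that are orthonormal for $|\cdot|_*$. Bessel's inequality for these two families of point functionals, integrated over $z$, gives $\sum_iS_{1/64}(\psi_i)^2\lesssim1$. By \eqref{eq:cacc},
\begin{equation}\label{eq:HS}
\sum_{i=1}^m\|\eta\psi_i\|_{H^\tau}^2\lesssim1,
\end{equation}
independently of $m$. Likewise, $|u|_*=0$ implies $\eta u=0$.

\medskip\noindent\textbf{Step 2: Reduction to oscillations.}
For $z\in Z_j$ define the seminorm
\[
V_{j,z}(v):=2^{j\nu}\sum_{i=8}^j2^{-2\tau(j-i)}\osc(v;z,2^{-i}).
\]
Split the integral defining $T(u;z,2^{-j})$ along the balls $B(z,2^{-i})$, $8\le i\le j$. On these balls $\eta=1$, and Lemma~\ref{lem:zeros}(a) applies. Hence
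\[
2^{j\nu}T(u;z,2^{-j})\lesssim V_{j,z}(\eta u)+2^{j(\nu-2\tau)}T(u;0,1).
\]
Since $\#Z_j\lesssim2^{jN}$, the last term contributes at most $C\sum_j2^{-2\tau j}$ to the sum in the lemma. Splitting $Z_j$ into $O(2^{(j-i)N})$ sets that are $2^{-i}$-separated, we get
\[
\Bigl(\sum_{z\in Z_j}V_{j,z}(v)^2\Bigr)^{1/2}\lesssim\sum_{i=8}^j2^{-\tau(j-i)}O_i(v).
\]
Thus $\sum_{j,z}V_{j,z}(v)^2\lesssim\|v\|_{H^\tau}^2$ by Lemma~\ref{lem:zeros}(b).

\medskip\noindent\textbf{Step 3: Conclusion.}
For finitely many pairs $(j,z)$ choose local solutions $u^{j,z}$ with $T(u^{j,z};0,1)\le1$. Let $(\psi_i)$ be an orthonormal basis of their span modulo the null space of $|\cdot|_*$. By the Cauchy--Schwarz inequality, $V_{j,z}(\eta u^{j,z})^2\lesssim\sum_iV_{j,z}(\eta\psi_i)^2$. Summing over $(j,z)$ and using Step~2 and \eqref{eq:HS} proves the lemma.
\end{proof}

\subsection{The decay profile}

For $x\in K$ and $0<r\le R\le1$ define
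\[
D(x;r,R):=\sup\bigl\{T(u;x,r):\ u\in\NN_K(x,R),\ T(u;x,R)\le1\bigr\}.
\]
This quantity involves the kernel and the set $K$, but no nodes. From the definition and \eqref{eq:Tscale},
\begin{equation}\label{eq:Dbasic}
D(x;r,R)\le D(x;r,t)\,D(x;t,R)\quad(r\le t\le R),\qquad(r/R)^{2\tau}\le D(x;r,R)\le(R/r)^N .
\end{equation}
Put $d(x):=\dist(x,\partial K)$. If $R\le d(x)$, every $u\in\NN_K(x,R)$ vanishes on $B(x,R)$, and so
\begin{equation}\label{eq:Dint}
D(x;r,R)\lesssim(r/R)^{2\tau}\qquad(R\le d(x)).
\end{equation}
Let $\QQ_j$ be the family of half-open dyadic cubes of side $2^{-j}$ that meet $K$. For $Q\in\QQ_j$ and $0\le i\le j$ set
\[
e_i(Q):=2^{2(j-i)\nu}\sup_{x\in Q\cap K}D(x;2^{-j},2^{-i})^2 .
\]

\begin{proposition}\label{prop:decay}
There is $\alpha$ with $0<\alpha<\min\{1,\nu\}$ such that, for all $i,m\ge0$ and $Q_0\in\QQ_i$,
\[
\Gamma(Q_0,m):=\sum_{Q\in\QQ_{i+m},\ Q\subset Q_0}e_i(Q)\lesssim2^{-2\alpha m}.
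\]
In particular, $D(x;r,R)\lesssim(r/R)^{\nu+\alpha}$.
\end{proposition}

\begin{proof}
Cover $K\cap Q_0$ by boundedly many balls $B(x',2^{-8}R')$ with $x'\in K$ and $R'=2^{-i-1}$. For $x$ in such a ball, $\NN_K(x,2^{-i})\subset\NN_K(x',R')$ and $T(u;x',R')\asymp T(u;x,2^{-i})$. In each cube $Q$ choose a point that realizes $e_i(Q)$ up to a factor $2$. The points chosen for $\QQ_j$ form at most $2^N$ sets that are $2^{-j}$-separated. Apply Lemma~\ref{lem:square} with $F=K$ and $\delta=0$ for $m\ge9$, and \eqref{eq:Dbasic} for $m\le8$. This gives
\[
\sum_{m\ge0}\Gamma(Q_0,m)\le C_3
\]
with $C_3$ independent of $Q_0$.

Let $\Gamma_m\le C_3$ be the supremum of $\Gamma(Q_0,m)$ over all $i$ and $Q_0$. By \eqref{eq:Dbasic}, $e_i(Q)\le e_i(Q')\,e_{i+l}(Q)$ whenever $Q\subset Q'\in\QQ_{i+l}$. Hence
\[
\Gamma(Q_0,m)\le\Gamma(Q_0,l)\,\Gamma_{m-l}\qquad(0\le l\le m).
\]
Summing over $l$ yields $(m+1)\Gamma_m\le C_3^2$, so $\Gamma_{m_0}\le1/2$ for some $m_0$. The same inequality shows that $(\Gamma_m)$ is submultiplicative, and exponential decay follows. The last assertion follows for dyadic radii by keeping one term of the sum, and then for all radii by \eqref{eq:Dbasic}.
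\end{proof}

\noindent The exponent $\alpha$ is fixed from now on. We also need to know that local solutions for a dense set of nodes are close to local solutions for $K$.

\begin{lemma}\label{lem:approx}
For every $\theta>0$ there is $\delta>0$ with the following property. Let $x\in K$ and $R\le1$, and let the finite set $X\subset K$ be $\delta$-dense in $B(x,R)$. Then for every $u\in\NN_X(x,R)$ there is $\tilde u\in\NN_K(x,2^{-8}R)$ with $\|u-\tilde u\|_\infty\le\theta\,T(u;x,R)$.
\end{lemma}

\begin{proof}
Assume $T(u;x,R)=1$, and put $\delta=\delta_02^{-J}$ with $J\ge8$ to be chosen. For $8\le j\le J$ let $Z_j$ be a maximal $2^{-j-4}R$-separated subset of $E:=K\cap B(x,2^{-8}R)$. Each $Z_j$ is a union of boundedly many $2^{-j}R$-separated sets. By Lemma~\ref{lem:square}, there is therefore one $j$ such that, with $r=2^{-j}R$,
\[
\sum_{z\in Z_j}(R/r)^{2\nu}\,T(u;z,r)^2\lesssim(J-7)^{-1}.
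\]
Take bumps $\phi_z$ of radius $r/4$ at $z\in Z_j$ that sum to $1$ on $E$, and let $v=\sum_z\phi_zu$. In the Sobolev--Slobodeckij norm, only boundedly many summands are active at any point or pair of points. Together with Lemma~\ref{lem:cacc}, this gives
\[
\|v\|_k^2\lesssim\sum_z\|\phi_zu\|_k^2\lesssim R^{-2\nu}(J-7)^{-1}.
\]
Let $W$ be the closed subspace of functions in $\Hk_K$ supported in $\overline{B(x,R/2)}$, and let $v_0$ be the component of $v$ orthogonal to $W$. Then $v_0$ is supported in that ball, and $v_0=v=u$ on $E$. Also $u\perp W$, because $X\subset K$. Hence $\tilde u:=u-v_0$ lies in $\NN_K(x,2^{-8}R)$. By \eqref{eq:friedrichs}, $\|v_0\|_\infty\lesssim R^\nu\|v\|_k\lesssim(J-7)^{-1/2}$. It remains to take $J$ large.
\end{proof}

\section{Escaping the native space at graded nodes}\label{sec4}

We describe a grading by a factor that magnifies lengths according to position and scale.

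\begin{definition}[Gauge]\label{def:gauge}
A \emph{gauge} on $K$ is a function $\omega:K\times(0,1]\to[1,\infty)$ with the following properties.
\begin{enumerate}
\item[(a)] \textbf{Slow variation:} $\omega(x,r)\asymp\omega(y,t)$ whenever $r\le t\le2r$ and $|x-y|\le t$.
\item[(b)] \textbf{Packing:} there is $\gamma\in[0,2\nu)$ such that
\[
\sum_{z\in Z}r^N\omega(z,r)\lesssim(R/r)^\gamma R^N\omega(x,R)
\]
for all $x\in K$, $r\le R\le1$ and $r$-separated sets $Z\subset K\cap\overline{B(x,R)}$.
\end{enumerate}
The gauge is \emph{$k$-admissible} if, in addition, the following holds.
\begin{enumerate}
\item[(c)] \textbf{Domination:} there is $\beta>\gamma$ with
\[
D(x;r,R)\lesssim(r/R)^{\tau+\beta}\bigl(\omega(x,r)/\omega(x,R)\bigr)^{1/2}\qquad(x\in K,\ r\le R\le1).
\]
\end{enumerate}
\end{definition}

\noindent Put $g(x,r):=r\,\omega(x,r)^{1/(2\tau)}$ and $g(x,0):=0$. By iteration, (a) extends to $r\asymp t$ and $|x-y|\lesssim t$. Also $g(\cdot,1)\asymp1$. From (a), and from (b) with $Z=\{x\}$, we get
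\begin{equation}\label{eq:g}
(r/R)^C\lesssim g(x,r)/g(x,R)\lesssim(r/R)^c\qquad(r\le R\le1).
\end{equation}

\begin{definition}[Graded node sets]\label{def:nodes}
Let $X\subset K$ consist of $n\ge2$ points, and put
\[
h_{X,\omega}:=\sup_{x\in K}g(x,\dist(x,X)),\qquad q_{X,\omega}:=\tfrac12\min_{y\ne y'\in X}g(y,|y-y'|).
\]
We call $X$ \emph{$\omega$-quasi-uniform with ratio $\rho$} if $h_{X,\omega}\le\rho\,q_{X,\omega}$. For $\omega\equiv1$ this is ordinary quasi-uniformity. Given a positive $w\in L^1(K)$, we call $X$ \emph{$w$-equidistributed with ratio $\rho$} if
\[
\int_{K\cap B(x,\dist(x,X))}w\le\frac\rho n\quad(x\in K),\qquad
\int_{K\cap B(y,|y-y'|)}w\ge\frac1{\rho n}\quad(y\ne y'\in X).
\]
A gauge \emph{has density $w$} if $g(x,r)^N\asymp\int_{K\cap B(x,r)}w$ for $x\in K$ and $r\le1$.
\end{definition}

\noindent In the rest of this section, $\omega$ is a gauge and $X$ is $\omega$-quasi-uniform with ratio $\rho$. We write $n=\#X$ and $h=h_{X,\omega}$. Two of the nodes have distance $\lesssim n^{-1/N}$, so \eqref{eq:g} gives
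\begin{equation}\label{eq:hn}
h\lesssim n^{-c}.
\end{equation}
The \emph{local spacing} $r_x$ is the largest dyadic radius with $g(x,r_x)\le h$. By maximality (or by $h\lesssim1$ if $r_x=1$) and by \eqref{eq:g},
\begin{equation}\label{eq:spacing}
g(x,r_x)\asymp h,\qquad r_x\le h,\qquad\dist(x,X)\lesssim r_x,\qquad|y-y'|\gtrsim r_y\quad(y\ne y'\in X).
\end{equation}
If $|x-y|\lesssim r_x$, then $g(y,r_x)\asymp h$, and hence $r_y\asymp r_x$. If $r_x\le t\le1$ and $z\in K\cap B(x,t)$, then
\[
g(z,r_z)/g(z,t)\asymp g(x,r_x)/g(x,t)\lesssim(r_x/t)^c .
\]
By \eqref{eq:g}, the quotient $r_z/t$ thus tends to zero uniformly as $r_x/t\to0$. So for each $\delta>0$ there is $C_\delta\ge2$ such that
\begin{equation}\label{eq:dense}
X\text{ is $\delta$-dense in }B(x,t)\qquad\text{whenever }x\in K\text{ and }C_\delta r_x\le t\le1 .
\end{equation}

\begin{lemma}\label{lem:nodes}
\begin{enumerate}
\item[(a)] Every dense subset of $K$ contains a sequence of distinct points whose initial segments $X_n$, $n\ge2$, are $\omega$-quasi-uniform with a common ratio.
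\item[(b)] If $\omega$ has density $w$, then $\omega$-quasi-uniformity and $w$-equidistribution are equivalent, each ratio being bounded in terms of the other. In this case $h\asymp n^{-1/N}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We adapt the geometric greedy algorithm of \cite{DSW05}. By slow variation, the dense subset contains a point $x_{n+1}$ with $g(x_{n+1},\dist(x_{n+1},X_n))\ge c\,h_{X_n,\omega}$. For $i<j\le n$, \eqref{eq:g} gives
\[
g(x_i,|x_i-x_j|)\asymp g(x_j,|x_i-x_j|)\gtrsim h_{X_{j-1},\omega}\gtrsim h_{X_n,\omega}.
\]
(b) Equidistribution says that $h_{X,\omega}\lesssim n^{-1/N}\lesssim q_{X,\omega}$. Conversely, let $X$ be $\omega$-quasi-uniform. For small $c$ the balls $B(y,cr_y)$, $y\in X$, are disjoint, and for large $C$ the balls $B(y,Cr_y)$ cover $K$. Each of them has $w$-mass $\asymp h^N$, so $nh^N\asymp1$.
\end{proof}

\noindent A \emph{majorant} is a function $M:K\times(0,1]\to(0,\infty)$ with $M(x,r)\asymp M(x,t)$ for $r\le t\le2r$ and
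\[
D(x;r,R)\lesssim M(x,r)/M(x,R)\qquad(r\le R\le1).
\]
By \eqref{eq:Dbasic}, every majorant satisfies
\begin{equation}\label{eq:Mlower}
M(x,r)/M(x,R)\gtrsim(r/R)^{2\tau}.
\end{equation}
For $0<\eps<1$ put $M_\eps(x,r):=r^{-\eps}M(x,r)$. The following iteration, in the manner of \cite{AL87}, transfers decay from $K$ to $X$ down to the local spacing.

\begin{proposition}\label{prop:transfer}
Let $M$ be a majorant and $0<\eps<1$. For $x\in K$, $r_x\le r\le R\le1$ and $u\in\NN_X(x,R)$,
\[
T(u;x,r)\lesssim\frac{M_\eps(x,r)}{M_\eps(x,R)}\,T(u;x,R).
\]
\end{proposition}

\begin{proof}
Let $L\ge2^8$, and take $\delta$ from Lemma~\ref{lem:approx} for $\theta=L^{-2\tau}$. If $C_\delta r_x\le t\le R$, that lemma applies in $B(x,t)$ by \eqref{eq:dense}. The resulting function satisfies $T(\tilde u;x,2^{-8}t)\lesssim T(u;x,t)$. Using \eqref{eq:Mlower}, we obtain
\[
T(u;x,t/L)\le C\bigl(D(x;t/L,2^{-8}t)+L^{-2\tau}\bigr)T(u;x,t)\le C_4\frac{M(x,t/L)}{M(x,t)}\,T(u;x,t),
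\]
where $C_4$ does not depend on $L$. Fix $L$ with $L^\eps\ge C_4$. The last factor in front of $T(u;x,t)$, including $C_4$, is then at most $M_\eps(x,t/L)/M_\eps(x,t)$. Apply this for $t=R,R/L,\dots$ as long as $t\ge\max\{C_\delta r_x,Lr\}$. The process ends at a radius $t'$ with $r\le t'\lesssim r$, and \eqref{eq:Tscale} covers the step from $t'$ to $r$.
\end{proof}

\begin{theorem}\label{thm:bump}
Let $M$ be a majorant and $0<\eps<1$. Let $x,y\in K$, let $\phi$ be a bump of radius $r\in[r_y,1]$ at $y$, and put $R=\max\{|x-y|,r,r_x\}$. Then
\[
|\phi(x)-\Pi_X\phi(x)|\lesssim\Bigl(\frac Rr\Bigr)^{2\nu}\,\frac{M_\eps(x,r_x)}{M_\eps(x,R)}\,\frac{M_\eps(y,r)}{M_\eps(y,R)} .
\]
\end{theorem}

\begin{proof}
For $z\in\R^N$ let $G_z\in\Hk_X$ represent evaluation at $z$ on $\Hk_X$. Then $G_z(z')=G_{z'}(z)$ and $\phi(x)-\Pi_X\phi(x)=(\phi,G_x)_k$.

\medskip\noindent\textbf{Step 1: A power function bound.}
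For $u\in\Hk_X$ and $z\in\R^N$ we have
\begin{equation}\label{eq:power}
|u(z)|\lesssim(r_x+|z-x|)^\nu\|u\|_k .
\end{equation}
Indeed, put $t=C_{\delta_0}(r_x+|z-x|)$. If $t\le1$, use \eqref{eq:dense} and Lemma~\ref{lem:zeros} in $B(x,t)$. Otherwise use $\|u\|_\infty\lesssim\|u\|_k$. It follows that
\[
|G_z(z')|\le\|G_z\|_k\|G_{z'}\|_k\lesssim(r_x+|z-x|)^\nu(r_x+|z'-x|)^\nu .
\]

\noindent\textbf{Step 2: Decay at $x$.}
Put $\Theta=M_\eps(x,r_x)/M_\eps(x,R)$. Let $|z-x|\ge r_x$ and $t=\min\{|z-x|,R\}$. Then $G_z\in\NN_X(x,t)$, and Step~1 gives $T(G_z;x,t)\lesssim|z-x|^\nu t^\nu$. By Lemma~\ref{lem:cacc}, Proposition~\ref{prop:transfer} and \eqref{eq:Mlower},
\[
|G_x(z)|=|G_z(x)|\lesssim T(G_z;x,r_x)\lesssim\Theta\,(R/t)^{2\tau-\eps}\,|z-x|^\nu t^\nu .
\]
For $|z-x|<r_x$, Step~1 and \eqref{eq:Mlower} give $|G_x(z)|\lesssim r_x^{2\nu}\lesssim\Theta R^{2\nu}(R/r_x)^{N-\eps}$. Altogether,
\[
|G_x(z)|\lesssim\Theta R^{2\nu}\begin{cases}(R/|z-x|)^{N-\eps},&0<|z-x|\le R,\\ (|z-x|/R)^\nu,&|z-x|>R.\end{cases}
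\]
Since $\eps>0$ and $\nu<2\tau$, integration yields $T(G_x;y,R)\asymp T(G_x;x,R)\lesssim\Theta R^{2\nu}$.

\medskip\noindent\textbf{Step 3: Decay at $y$.}
We claim that
\[
T(G_x;y,r)\lesssim\frac{M_\eps(y,r)}{M_\eps(y,R)}\,T(G_x;y,R).
\]
If $R=|x-y|$, then $G_x\in\NN_X(y,R)$ and Proposition~\ref{prop:transfer} applies. Otherwise either $R=r$, or $R=r_x\ge|x-y|$ and hence $R\asymp r_y\le r$. In both cases $R\asymp r$, and \eqref{eq:Tscale} suffices. The theorem now follows from \eqref{eq:bump} and Step~2.
\end{proof}

\noindent Let $\mathcal C^s(K)$ be the space of restrictions to $K$ of the H\"older--Zygmund space $B^s_{\infty,\infty}(\R^N)$, with the quotient norm. If $K$ is the closure of a bounded Lipschitz domain, the classical space $C^s(K)$ embeds into it.

\begin{theorem}\label{thm:criterion}
Let $\omega$ be a $k$-admissible gauge, and let $X$ be $\omega$-quasi-uniform with ratio $\rho$. Then
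\[
\Lambda_X\lesssim1\qquad\text{and}\qquad\|f-\Pi_Xf\|_{C(K)}\lesssim h_{X,\omega}^s\,\|f\|_{\mathcal C^s(K)}\quad(0<s\le\tau).
\]
\end{theorem}

\begin{proof}
After decreasing $\beta$, we may assume $\eps:=(\beta-\gamma)/2<1$. Domination says that $M(x,r)=r^\beta g(x,r)^\tau$ is a majorant. Fix $x\in K$.

\medskip\noindent\textbf{Step 1: Bumps of one size.}
Let $r$ be a dyadic radius, and let $Z\subset K$ be a union of boundedly many $r$-separated sets. Suppose that $r_y\le r$ and that $\phi_y$ is a bump of radius $r$ at $y$, for each $y\in Z$. Since $g(x,r_x)\asymp h$ and $g(y,R)\asymp g(x,R)$, Theorem~\ref{thm:bump} takes the form
\[
|\phi_y(x)-\Pi_X\phi_y(x)|\lesssim\Bigl(\frac h{g(y,r)}\Bigr)^\tau\Bigl(\frac{r_x\,r}{R^2}\Bigr)^{\beta-\eps}\frac{r^N\omega(y,r)}{R^N\omega(x,R)} .
\]
Round $R$ up to a dyadic radius and collect the points $y$ with the same $R$. By packing and $\beta-\eps-\gamma=\eps$,
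\begin{equation}\label{eq:onesize}
\sum_{y\in Z}|\phi_y(x)-\Pi_X\phi_y(x)|\lesssim\max_{y\in Z}\Bigl(\frac h{g(y,r)}\Bigr)^\tau\sum_{\substack{R\text{ dyadic}\\ R\ge\max\{r,r_x\}}}\Bigl(\frac{r_x}R\Bigr)^\eps\Bigl(\frac rR\Bigr)^\eps .
\end{equation}

\noindent\textbf{Step 2: The Lebesgue constant.}
By \eqref{eq:spacing} there are bumps $\phi_y$ of radius $r_y$ at the nodes $y\in X$, with disjoint supports and $0\le\phi_y\le1=\phi_y(y)$. Then $l_y=\Pi_X\phi_y$. For $Z=\{y\in X:r_y=r\}$ the maximum in \eqref{eq:onesize} is bounded. Summation over dyadic $r$ gives
\[
\sum_{y\in X}|l_y(x)|\lesssim1+\sum_{R\ge r_x}\Bigl(\frac{r_x}R\Bigr)^\eps\sum_{r\le R}\Bigl(\frac rR\Bigr)^\eps\lesssim1 .
\]

\noindent\textbf{Step 3: The rate.}
Let $\|f\|_{\mathcal C^s(K)}\le1$. The Littlewood--Paley decomposition of an extension gives $f=\sum_{j\ge0}f_j$ with $\|\partial^\mu f_j\|_\infty\le C_\mu2^{j(|\mu|-s)}$. Suppose that $r=2^{-j}\ge h$. A partition of unity writes $2^{js}f_j$ on $K$ as a sum of bumps of radius $r$ at an $r/4$-separated subset of $K$. We have $r_y\le h\le r$ and $g(y,r)\ge r$ for all $y\in K$. So \eqref{eq:onesize} yields
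\[
\|f_j-\Pi_Xf_j\|_{C(K)}\lesssim2^{-js}(2^jh)^{\tau+\eps}.
\]
If $2^{-j}<h$, Step~2 bounds the same error by $C2^{-js}$. Since $0<s<\tau+\eps$, the sum over $j$ is $O(h^s)$.
\end{proof}

\section{Approximating continuous functions in the $C$-norm}\label{sec5}

It remains to find admissible gauges.

\subsection{Bounding the Lebesgue constant on Markov sets and Lipschitz domains}

The gauge is a product with one factor per scale. Each factor is large where local solutions decay slowly, and Proposition~\ref{prop:decay} keeps its mean close to $1$.

\begin{theorem}\label{thm:gauge}
Every Markov set $K$ has a $k$-admissible gauge $\omega$. If $K$ is a corkscrew set, $\omega$ can be chosen to have a density $w\ge1$ that is continuous in the interior of $K$ and belongs to $L^{2\tau/N}(K)$.
\end{theorem}

\begin{proof}
Let $L=2^m$ be large. In this proof, constants denoted by $C$ do not depend on $L$, while those in $\lesssim$ may. A \emph{cube of level $j$} is a half-open dyadic cube of side $L^{-j}$, and its \emph{children} are its $L^N$ subcubes of level $j+1$.

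\medskip\noindent\textbf{Step 1: The factors.}
For $Q$ of level $j\ge1$ put $e(Q)=e_{(j-1)m}(Q)$ if $Q$ meets $K$, and $e(Q)=0$ otherwise. By Proposition~\ref{prop:decay}, the sum of $e$ over the children of any cube is at most $CL^{-2\alpha}$. Define on $\R^N$
\[
b_j(x):=1+L^{N+\alpha}\sum_{\substack{Q\text{ of level }j\\ \dist(Q,\partial K)\le L^{1-j}}}e(Q)\,\bigl(1-L^j\dist(x,Q)\bigr)_+ .
\]
Then $1\le b_j\lesssim1$, and $b_j$ has Lipschitz constant $\lesssim L^j$. For $L\ge1+\sqrt N$,
\begin{equation}\label{eq:b1}
b_j(x)=1\qquad\text{if }d(x)\ge2L^{1-j}.
\end{equation}
Each summand is nonzero on at most $3^N$ cubes of level $j$. Hence, for every cube $Q_0$ of level $j-1$,
\begin{equation}\label{eq:b2}
L^{-N}\sum_{Q\text{ child of }Q_0}\Bigl(\sup_Qb_j-1\Bigr)\le CL^{-\alpha}.
\end{equation}
Finally, for large $L$,
\begin{equation}\label{eq:b3}
D(x;L^{-j},L^{1-j})^2\le L^{-2\tau-\alpha}\,b_j(x)\qquad(x\in K).
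\end{equation}
To see this, let $Q$ be the cube of level $j$ containing $x$. If $Q$ occurs in the sum defining $b_j$, use that the left side is at most $L^{-2\nu}e(Q)$. Otherwise $d(x)>L^{1-j}$, and the left side is at most $CL^{-4\tau}$ by \eqref{eq:Dint}.

\medskip\noindent\textbf{Step 2: The gauge.}
Set
\[
\omega(x,r):=\prod_{j\ge1,\ L^{-j}\ge r}b_j(x).
\]
Halving $r$ adds at most one factor, and
\[
|\log\omega(x,r)-\log\omega(y,r)|\lesssim\sum_{L^{-j}\ge r}L^j|x-y|\lesssim|x-y|/r .
\]
This proves slow variation. Multiplying the inequalities \eqref{eq:b3} and using \eqref{eq:Dbasic} gives domination with $\beta=\alpha/2$.

For packing, take $L$ so large that the right side of \eqref{eq:b2} is at most $1$. For $Q_0$ of level $i$ and $l\ge i$, iteration gives
\[
L^{-(l-i)N}\sum_{Q\subset Q_0\text{ of level }l}\ \sup_Q\prod_{i<j\le l}b_j\le2^{l-i}=L^{(l-i)/m}.
\]
Let $L^{-i-1}<R\le L^{-i}$ and $L^{-l-1}<r\le L^{-l}$. The ball $\overline{B(x,R)}$ meets boundedly many cubes of level $i$, and a cube of level $l$ contains boundedly many points of an $r$-separated set. Moreover, $\omega(z,r)\asymp\omega(x,R)\prod_{i<j\le l}b_j(z)$ for $z\in K$ in the ball. Packing follows with $\gamma=1/m$. For large $m$ we have $\gamma<\beta<2\nu$, so $\omega$ is admissible.

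\medskip\noindent\textbf{Step 3: Porosity of the boundary.}
Now let $K$ be a corkscrew set. Every cube of side $\ell\le1$ contains a ball of radius $c_0\ell/4$ that misses $\partial K$. Indeed, either the concentric ball of radius $\ell/4$ misses $\partial K$, or it contains a boundary point, at which we apply the corkscrew condition with radius $\ell/4$. So for some fixed $m_1$, every dyadic cube of side $\ell\le1$ has a dyadic subcube of side $2^{-m_1}\ell$ whose distance from $\partial K$ is at least twice its side.

Call a dyadic cube \emph{near} if its distance from $\partial K$ is less than twice its side. Subcubes of a cube that is not near are not near. The proportion of near children of any cube is therefore at most
\[
\theta_L:=(1-2^{-m_1N})^{\lfloor m/m_1\rfloor},
\]
which tends to zero as $L\to\infty$. The same count shows that
\begin{equation}\label{eq:layer}
|\{x:d(x)\le t\}|\lesssim t^c\qquad(0<t\lesssim1).
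\end{equation}
In particular, $\partial K$ has measure zero.

\medskip\noindent\textbf{Step 4: The density.}
Let $I_l$ be the supremum, over all $i\ge0$ and all cubes $Q_0$ of level $i$, of the mean of $\prod_{i<j\le i+l}b_j$ over $Q_0$. On a child of $Q_0$ that is not near, $b_j=1$ for all $j\ge i+2$ by \eqref{eq:b1}. Treating the two kinds of children separately and using \eqref{eq:b2}, we find
\[
I_{l+1}\le1+CL^{-\alpha}+(\theta_L+CL^{-\alpha})\,I_l\le2+\tfrac12I_l
\]
for large $L$. Since $I_0=1$, we get $I_l\le4$ for all $l$.

By \eqref{eq:b1}, the product $\sigma:=\prod_{j\ge1}b_j$ is locally finite, and hence continuous, off $\partial K$. Monotone convergence and slow variation give
\[
\int_{K\cap B(x,r)}\sigma\lesssim r^N\omega(x,r),\qquad\sigma\gtrsim\omega(x,r)\quad\text{on }K\cap B(x,r).
\]
Put $w:=\sigma^{N/(2\tau)}$. H\"older's inequality and $|K\cap B(x,r)|\asymp r^N$ now yield
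\[
\int_{K\cap B(x,r)}w\asymp r^N\omega(x,r)^{N/(2\tau)}=g(x,r)^N.\qedhere
\]
\end{proof}

\noindent The grading can be confined to a thin boundary layer.

\begin{theorem}\label{thm:add}
Let $K$ be a corkscrew set. There are a $k$-admissible gauge $\tilde\omega$ and $c_1>0$ with the following property. Every quasi-uniform set $X\subset K$ with ratio $\rho$ and $n$ points is contained in a finite set $X'\subset K$ such that
\[
h_{X',\tilde\omega}\lesssim n^{-1/N}\lesssim q_{X',\tilde\omega},\qquad\#(X'\setminus X)\lesssim n^{1-c_1}.
\]
For the closure of a bounded Lipschitz domain one can take $c_1=\nu/(N(\tau+N))$.
\end{theorem}

\begin{proof}
Let $\omega,g,\sigma,w,\beta,\gamma$ be as in the previous proof. The function $\omega(x,\cdot)$ is nonincreasing. By \eqref{eq:b1} and Step~4 of that proof,
\begin{equation}\label{eq:omega}
\omega(x,r)\lesssim\omega(x,R)\quad(r\le R\le d(x)),\qquad\omega(x,r)\lesssim r^{-N}\int_K\sigma\lesssim r^{-N}.
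\end{equation}

\noindent\textbf{Step 1: A damped gauge.}
Define
\[
\tilde\omega(x,r):=1+\omega(x,r)\Bigl(\frac r{r+d(x)}\Bigr)^\tau\le2\,\omega(x,r).
\]
Slow variation is inherited from $\omega$. If $d(x)\le2R$, then $\tilde\omega(x,R)\asymp\omega(x,R)$, so packing is inherited too. If $d(x)>2R$, every $z\in K\cap\overline{B(x,R)}$ has $d(z)\ge d(x)/2>R$. Then \eqref{eq:omega} gives $\tilde\omega(z,r)\lesssim\tilde\omega(x,R)$, and packing follows by counting points.

Domination is inherited when $r\ge d(x)$. When $R\le d(x)$, it follows from \eqref{eq:Dint}, because $\tilde\omega(x,r)\ge(r/R)^\tau\tilde\omega(x,R)$ and $\beta\le\tau/2$. When $r<d(x)<R$, split at $d(x)$ by \eqref{eq:Dbasic}. Thus $\tilde\omega$ is admissible. Write $\tilde g(x,r)=r\,\tilde\omega(x,r)^{1/(2\tau)}$.

\medskip\noindent\textbf{Step 2: Adding points.}
Let $h\le1$ be the ordinary fill distance of $X$. Lemma~\ref{lem:nodes}(b) for the gauge $1$ gives $h\asymp n^{-1/N}$. By \eqref{eq:g} there is $C_0$ with $\tilde g(x,r)\le\frac12C_0\,\tilde g(x,R)$ for $r\le R$. Start from $X'=X$, and add a point $x\in K$ with $\tilde g(x,\dist(x,X'))>C_0h$ as long as one exists. Any two distinct points of $X'$ satisfy $\tilde g(y,|y-y'|)\gtrsim h$. For two original nodes this holds because $\tilde\omega\ge1$, and otherwise it follows from the selection rule as in Lemma~\ref{lem:nodes}(a). By \eqref{eq:g} and compactness the process stops, and then $h_{X',\tilde\omega}\le C_0h\lesssim q_{X',\tilde\omega}$.

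\medskip\noindent\textbf{Step 3: Counting.}
An added point $x$ satisfies $\tilde g(x,h)>2h$, so $\tilde\omega(x,h)>2$. If $d(x)>h$, then \eqref{eq:omega} gives $1\lesssim d(x)^{-N}(h/d(x))^\tau$. In all cases $d(x)\lesssim h^{\tau/(\tau+N)}$.

Around each added point take the ball whose radius is half the distance to the nearest other point of $X'$. These balls are disjoint and have radii at most $h/2$. Each has $w$-mass $\gtrsim h^N$, since $g\gtrsim\tilde g$. Their intersections with $K$ lie in $S=\{x\in K:d(x)\le Ch^{\tau/(\tau+N)}\}$. By H\"older's inequality,
\[
\#(X'\setminus X)\lesssim h^{-N}\int_Sw\lesssim n\,|S|^{\nu/\tau}.
\]
Now apply \eqref{eq:layer}, in which $c=1$ for a Lipschitz domain.
\end{proof}

\subsection{Bounding the Lebesgue constant on hypercubes and intervals}

On a cube, the decay profile does not change under translations along a face. Proposition~\ref{prop:decay} then becomes a pointwise estimate and gives an explicit gauge.

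\begin{proposition}\label{prop:cube}
Let $K=[0,a]^N$ with $a=N^{-1/2}$, and put $d_i(x)=\min\{x_i,a-x_i\}$. Then
\[
\omega(x,r)=\prod_{i=1}^N\frac2{r+d_i(x)}
\]
is a $k$-admissible gauge with density $w=\prod_id_i^{-N/(2\tau)}$.
\end{proposition}

\begin{proof}
Slow variation is clear. Comparing the sum over an $r$-separated set with an integral, which factors over the coordinates, gives
\[
\sum_{z\in Z}r^N\omega(z,r)\lesssim\bigl(1+\log(R/r)\bigr)^NR^N\omega(x,R).
\]
So packing holds for every $\gamma\in(0,2\nu)$. Since $N/(2\tau)<1$, integration in each coordinate also gives
\[
\int_{K\cap B(x,r)}w\asymp r^N\prod_i(r+d_i(x))^{-N/(2\tau)}\asymp g(x,r)^N .
\]

For domination, let $J=\{i:d_i(x)\ge2R\}$. We claim that
\begin{equation}\label{eq:cube}
D(x;r,R)^2\lesssim(r/R)^{2\nu+2\alpha+\#J}.
\end{equation}
Decreasing $R$ only enlarges $J$, so by \eqref{eq:Dbasic} we may assume that $r$ and $R$ are dyadic. Let $v\in\R^N$ satisfy $|v_i|\le R$ for $i\in J$ and $v_i=0$ otherwise. Then $K\cap B(x+v,R)=v+(K\cap B(x,R))$, and translation invariance of $k$ gives $D(x+v;r,R)=D(x;r,R)$. The points $x+v$ meet at least $(R/r)^{\#J}$ dyadic cubes of side $r$, and these lie in boundedly many dyadic cubes of side $R$. Proposition~\ref{prop:decay} gives \eqref{eq:cube}.

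Now cut $[r,R]$ at those numbers $d_i(x)/2$ that lie in it. Apply \eqref{eq:cube} on each of the at most $N+1$ pieces and multiply, using \eqref{eq:Dbasic}. Coordinate $i$ contributes the factor $1$ if $d_i(x)\le2r$, and $r/\min\{R,d_i(x)/2\}$ otherwise. In both cases this is comparable to $(r/R)(R+d_i(x))/(r+d_i(x))$. Therefore
\[
D(x;r,R)^2\lesssim(r/R)^{2\tau+2\alpha}\,\omega(x,r)/\omega(x,R),
\]
and we may take $\beta=\alpha$ and $\gamma=\alpha/2$.
\end{proof}

\begin{proposition}\label{prop:interval}
If $N=1$ and $K$ is an interval, then $\Lambda_X\lesssim1$ for all quasi-uniform sets $X\subset K$ with ratio $\rho$.
\end{proposition}

\begin{proof}
Use the gauge $\omega\equiv1$, for which $r_x=r$ does not depend on $x$. Put $\lambda=2\tau-\nu-\alpha=1+\nu-\alpha>1$. The function $M(x,t)=t^{2\tau}(t+d(x))^{-\lambda}$ is a majorant: use \eqref{eq:Dint} at scales below $d(x)$ and Proposition~\ref{prop:decay} at scales above it. We have
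\[
\frac{M(y,r)}{M(y,R)}=\Bigl(\frac rR\Bigr)^{\nu+\alpha}\Bigl(\frac{r\,(R+d(y))}{R\,(r+d(y))}\Bigr)^\lambda,\qquad
\frac{r\,(R+d(y))}{R\,(r+d(y))}\le\min\Bigl\{1,\ \frac rR+\frac r{r+d(y)}\Bigr\}.
\]
Take the bumps $\phi_y$ from Step~2 of the proof of Theorem~\ref{thm:criterion}. Theorem~\ref{thm:bump} does not require admissibility, and with $\eps=\alpha/2$ it gives
\[
|\phi_y(x)-l_y(x)|\lesssim\Bigl(\frac r{r+|x-y|}\Bigr)^\lambda+\Bigl(\frac r{r+d(y)}\Bigr)^\lambda .
\]
The nodes are $cr$-separated and $\lambda>1$, so the sum over $y\in X$ is bounded.
\end{proof}

\noindent We now drop the normalization of the diameter and state the main result.

\begin{theorem}\label{thm:main}
Let $N\ge1$, let $k$ be a regular Sobolev kernel of real order $\tau>N/2$, and let $K\subset\R^N$ be a Markov set.
\begin{enumerate}
\item[(a)] Every dense subset of $K$ contains a sequence of distinct points whose initial segments $X_n$ satisfy $\sup_n\Lambda_{X_n}<\infty$.
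\item[(b)] Let $K$ be a corkscrew set, for instance the closure of a bounded Lipschitz domain. There is $w\in L^1(K)$ with $w\ge1$, depending only on $K$ and $k$, such that every $w$-equidistributed set $X\subset K$ with ratio $\rho$ and $n\ge2$ points satisfies
\begin{equation}\label{eq:main}
\Lambda_X\le C,\qquad\|f-\Pi_Xf\|_{C(K)}\le C_s\,n^{-s/N}\|f\|_{\mathcal C^s(K)}\quad(0<s\le\tau).
\end{equation}
The sets $X_n$, $n\ge2$, in (a) can be chosen $w$-equidistributed with a common ratio. For $K=[0,1]^N$ one can take the density \eqref{eq:jacobi}.
\item[(c)] Let $K$ be a corkscrew set. To every quasi-uniform set in $K$ with ratio $\rho$ and $n\ge2$ points one can add at most $Cn^{1-c_1}$ points of $K$ so that the enlarged set $X$ satisfies \eqref{eq:main}. Here $c_1>0$ depends only on $K$ and $k$.
\item[(d)] If $N=1$ and $K$ is an interval, every quasi-uniform set $X\subset K$ with ratio $\rho$ satisfies $\Lambda_X\le C$.
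\end{enumerate}
The constants $C$ and $C_s$ depend only on $K$, $k$ and $\rho$, and $C_s$ also on $s$. Moreover,
\[
\lim_{\#X\to\infty}\|f-\Pi_Xf\|_{C(K)}=0\qquad\text{for every }f\in C(K),
\]
along the sequence in (a), and along any sequence of sets $X$ as in (b), (c) or (d) with fixed $\rho$, nested or not.
\end{theorem}

\begin{proof}
A dilation of $K$ and $k$ changes only the constants. Parts (a) and (b) follow from Theorem~\ref{thm:gauge}, Proposition~\ref{prop:cube}, Lemma~\ref{lem:nodes} and Theorem~\ref{thm:criterion}. Part (c) follows from Theorems~\ref{thm:add} and~\ref{thm:criterion}, and (d) is Proposition~\ref{prop:interval}.

For convergence we use the density argument of \cite[Theorem~3.2]{EVH25}. In each case the sets are quasi-uniform for a fixed gauge and a fixed ratio. For $u\in\Hk$, the estimates \eqref{eq:power} with $z=x$, \eqref{eq:spacing} and \eqref{eq:hn} give $\|u-\Pi_Xu\|_{C(K)}\lesssim h^\nu\|u\|_k\to0$. Hence
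\[
\limsup_{\#X\to\infty}\|f-\Pi_Xf\|_{C(K)}\le\bigl(1+\sup\Lambda_X\bigr)\,\|f-u\|_{C(K)} .
\]
The restrictions of $\Hk$ to $K$ include all polynomials, so the right side can be made arbitrarily small.
\end{proof}

\noindent No choice of nodes improves the rate in \eqref{eq:main}. Given $n$ nodes, a corkscrew set contains a ball of radius $r\asymp n^{-1/N}$ without nodes. A bump on this ball, multiplied by $r^s$, has bounded $\mathcal C^s$-norm and interpolant zero.

\section{Conclusion and outlook}\label{sec6}

For regular Sobolev kernels of any order $\tau>N/2$, interpolation at suitably graded nodes converges uniformly for all continuous targets on every Markov set. On bounded Lipschitz domains the grading is described by one integrable density, and it gives the optimal rate for H\"older smoothness up to $\tau$. There, a vanishing fraction of additional nodes is enough to stabilize any quasi-uniform design.

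\medskip
\noindent Three questions are not settled here. The first is whether the grading can be omitted on cubes of all dimensions. The second is whether a density for a general domain can be computed efficiently, for example by refining where the Lebesgue function is large. The third is whether Theorem~\ref{thm:main}(a) holds for arbitrary infinite compact sets. Our proof uses the Markov property through Lemma~\ref{lem:zeros}(a), which can fail for sets that are nearly flat at some scales.

\end{document}
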